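# A DIRECT PROOF OF DUPAČ'S THEOREMS ON STOCHASTIC APPROXIMATION WITH A TREND

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Dupač [1], continuing [2], proved that the Robbins-Monro and Kiefer-Wolfowitz procedures, corrected for trend, follow a moving root or maximum. His assumptions are, roughly, the usual conditions on the steps $a_n$, bounded variances, linear growth, a uniformly linear restoring force outside each neighbourhood of the target, and a linear law of motion that is known, and nonexpanding, up to $o(a_n)$. We give a short direct proof of both his theorems. It borrows part of the restoring force to absorb the trend, and its only tool is Doob's theorem that a nonnegative supermartingale converges with probability one. In the Kiefer-Wolfowitz case it also removes two of Dupač's hypotheses and gives mean-square convergence when the starting point has a finite second moment.

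The proof in [1] is a reduction to Dvoretzky's theorem [3], of which shorter proofs were found by Derman and Sacks [4] and by Robbins and Siegmund [5]. The latter is the argument closest to ours. From it we take the squared distance to a ball as test function and the passage from an "almost supermartingale" to a supermartingale; see [6, Section 4] for a recent account and [7] for a related use of this test function. Our contribution is the splitting (8) below, which makes both the reduction and Dvoretzky's theorem unnecessary. More general trends, studied in [8] and [9], are not treated here.

**2. The Robbins-Monro case.** For $n=1,2,\ldots$ let $M_n$ be a Borel function on the real line with the unique zero $\Theta_n$. Write $t^+=\max(t,0)$. Let the constants $a_n>0$ and $q_n$ satisfy

$$\sum a_n=\infty,\qquad \sum a_n^2<\infty, \tag{1}$$

$$\Theta_{n+1}-q_n\Theta_n=o(a_n),\qquad (|q_n|-1)^+=o(a_n). \tag{2}$$

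Starting from any random variable $x_1$, the procedure makes a prediction and then corrects it by an observation:

$$x_n^*=q_nx_n,\qquad x_{n+1}=x_n^*-a_ny_n^*. \tag{3}$$

With $\mathsf E_n$ and $\mathsf{Var}_n$ denoting conditional mean and variance given $x_1,\ldots,x_n$, the observations are assumed to satisfy

$$\mathsf E_n\,y_n^*=M_{n+1}(x_n^*),\qquad \mathsf{Var}_n\,y_n^*\le\sigma^2. \tag{4}$$

**Theorem 1** (Dupač). *Assume* (1)–(4). *Suppose that, for some constants $A,B\ge0$,*

$$|M_n(x)|\le A|x-\Theta_n|+B\quad\text{for all } x \text{ and } n, \tag{5}$$

*and that*

$$\inf_n\ \inf_{|x-\Theta_n|>\delta}\ \frac{M_n(x)}{x-\Theta_n}>0\quad\text{for each }\delta>0. \tag{6}$$

*Then $x_n-\Theta_n\to0$ with probability one. If $\mathsf Ex_1^2<\infty$, the convergence also holds in mean square.*

**Remark 1.** The two sequences in (2) need not be summable, and the infimum in (6) may tend to zero with $\delta$. The usual estimate of the squared error therefore leaves a remainder that need not be summable. Measuring the error from $[-\delta,\delta]$ removes this remainder, because a contraction by the factor $1-2ka_n$, with fixed $k>0$, outweighs every $o(a_n)$ displacement outside that interval.

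**Remark 2.** The shortest earlier route I know is Dupač's reduction followed by [4] or [5]. The reduction constructs a slowly vanishing sequence of slopes and a matching sequence of radii, and then checks Dvoretzky's inequality in three cases. Dvoretzky's theorem, with its mean-square assertion, must then be proved in addition. Below, the slope and the radius are constants, and the single inequality (12) gives both kinds of convergence.

**Proof of Theorem 1.** We may assume $\mathsf Ex_1^2<\infty$. Otherwise, condition on $\{|x_1|\le L\}$, which preserves (4), and let $L\to\infty$. By (3)–(5) and induction, every $x_n$ then has a finite second moment.

Fix $\delta>0$, let $d(z)=(|z|-\delta)^+$ be the distance from $z$ to $K=\{z:|z|\le\delta\}$, and put

$$z_n=x_n-\Theta_n,\qquad u_n=x_n^*-\Theta_{n+1},\qquad V_n=d(z_n)^2 .$$

Since $|z_n|\le\delta+\sqrt{V_n}$ and $\delta$ is arbitrarily small, it suffices to show that $V_n\to0$ with probability one and in mean.

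By (4) and (6) there is a constant $k>0$ such that

$$u_n\cdot\mathsf E_n\,y_n^*\ge2k|u_n|^2\quad\text{whenever } |u_n|>\delta. \tag{7}$$

We move this much of the restoring force from the observation to the prediction, writing $z_{n+1}=u_n-a_ny_n^*$ as

$$z_{n+1}=v_n-a_ng_n,\qquad v_n=(1-2ka_n)u_n,\qquad g_n=y_n^*-2ku_n. \tag{8}$$

As $u_n=q_nz_n-(\Theta_{n+1}-q_n\Theta_n)$, conditions (1) and (2) give a nonrandom $n_0$ such that

$$2ka_n\le1,\qquad |u_n|\le(1+ka_n)|z_n|+k\delta a_n \tag{9}$$

for $n\ge n_0$. We consider only such $n$ from now on. Then $|u_n|\le2\sqrt{V_n}+3\delta$, while $\mathsf E_n|g_n|^2\le\sigma^2+((A+2k)|u_n|+B)^2$ by (4) and (5). Taking for $b_n$ a suitable constant multiple of $a_n^2$, we obtain

$$a_n^2\,\mathsf E_n|g_n|^2\le b_n(1+V_n),\qquad \sum b_n<\infty. \tag{10}$$

*The prediction contracts the distance to $K$.* By (9), $|v_n|\le(1-ka_n)|z_n|+k\delta a_n$, that is, $|v_n|-\delta\le(1-ka_n)(|z_n|-\delta)$. Hence

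$$d(v_n)^2\le(1-ka_n)V_n. \tag{11}$$

*The correction adds only a second-order term.* Let $r_n$ be the point of $K$ nearest to $v_n$, and put $w_n=v_n-r_n$, so that $|w_n|=d(v_n)$. If $w_n\ne0$, then $|u_n|\ge|v_n|>\delta$ and $w_n$ is a positive multiple of $u_n$. By (7), therefore, $w_n\cdot\mathsf E_ng_n\ge0$ always. Now $V_{n+1}\le|z_{n+1}-r_n|^2=|w_n-a_ng_n|^2$. Expanding the square and using (10) and (11), we get

$$\mathsf E_nV_{n+1}\le d(v_n)^2+a_n^2\,\mathsf E_n|g_n|^2\le(1-ka_n)V_n+b_n(1+V_n). \tag{12}$$

*Conclusion.* Put $\pi_n=\prod_{j\ge n}(1+b_j)$ and $W_n=\pi_n(1+V_n)-1$. Then $\pi_n\downarrow1$ and $W_n\ge V_n\ge0$, and (12) gives

$$\mathsf E_nW_{n+1}\le W_n-ka_nV_n .$$

Thus $W_n$ is a nonnegative supermartingale, and $k\sum_{n\ge n_0}a_n\mathsf EV_n\le\mathsf EW_{n_0}<\infty$. Since $\sum a_n=\infty$, we have $\liminf\mathsf EV_n=0$, so the nonincreasing sequence $\mathsf EW_n$ tends to zero. By Doob's theorem [10, Chapter VII], $W_n$ converges with probability one, and by Fatou's lemma its limit is zero. Hence $V_n\to0$ in both senses. ∎

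**3. The multidimensional Kiefer-Wolfowitz case.** Now let $M_n$ be a real Borel function on $R^p$ whose maximum is attained only at $\Theta_n$. We write $|\cdot|$ for the Euclidean norm, a dot for the scalar product, $\|\cdot\|$ for the operator norm, and $e_1,\ldots,e_p$ for the standard basis. Let the positive constants $a_n,c_n$ and the $p\times p$ matrices $Q_n$ satisfy

$$c_n\to0,\qquad\sum a_n=\infty,\qquad\sum a_n^2/c_n^2<\infty, \tag{13}$$

$$|\Theta_{n+1}-Q_n\Theta_n|=o(a_n),\qquad(\|Q_n\|-1)^+=o(a_n). \tag{14}$$

Starting from any random vector $x_1$, put

$$x_n^*=Q_nx_n,\qquad x_{n+1}=x_n^*+\frac{a_n}{c_n}\,(y_{2n}^*-y_{2n-1}^*). \tag{15}$$

The coordinates of the observed vectors are assumed to have conditional variances at most $\sigma^2$ and conditional means

$$\mathsf E_n\,y_{2n,i}^*=M_{n+1}(x_n^*+c_ne_i),\qquad \mathsf E_n\,y_{2n-1,i}^*=M_{n+1}(x_n^*-c_ne_i). \tag{16}$$

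Let $D_\varepsilon M_n(x)$ be the vector whose $i$-th coordinate is $[M_n(x+\varepsilon e_i)-M_n(x-\varepsilon e_i)]/\varepsilon$.

**Theorem 2.** *In this setting suppose that, for some constants $A,B\ge0$ and $\delta_0>0$,*

$$|M_n(x+\varepsilon e_i)-M_n(x)|\le A|x-\Theta_n|+B\quad\text{for all } x,\ n,\ i \text{ and } 0<\varepsilon<1, \tag{17}$$

$$\sup_n\ \sup_{|x-\Theta_n|>\delta}\ \sup_{0<\varepsilon<\delta}\ \frac{D_\varepsilon M_n(x)\cdot(x-\Theta_n)}{|x-\Theta_n|^2}<0\quad\text{for } 0<\delta<\delta_0. \tag{18}$$

*Then $x_n-\Theta_n\to0$ with probability one. If $\mathsf E|x_1|^2<\infty$, the convergence also holds in mean square.*

**Remark 3.** Theorem 2 of [1] assumes in addition that $a_n/c_n^2\to0$ and that the observed coordinates are conditionally independent. It asserts convergence with probability one only. The condition $a_n/c_n^2\to0$ does not follow from (13): take $a_n=1/n$, with $c_n=n^{-1/2}$ when $n$ is a power of 2 and $c_n=n^{-1/4}$ otherwise.

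**Proof of Theorem 2.** Define $z_n$ and $u_n$ as before, and put $Y_n=(y_{2n-1}^*-y_{2n}^*)/c_n$. Then

$$z_{n+1}=u_n-a_nY_n,\qquad \mathsf E_nY_n=-D_{c_n}M_{n+1}(x_n^*).$$

Let $c=\sup c_n$ and choose an integer $m>2c$. Divide the segment with endpoints $x_n^*\pm c_ne_i$ into $m$ equal parts and apply (17) to each. This shows that every coordinate of $c_nY_n$ has conditional mean at most $m(A(|u_n|+c)+B)$ in absolute value. Its conditional variance is at most $4\sigma^2$. So, for some constant $C$ and all $n$,

$$\mathsf E_n|Y_n|^2\le C(1+|u_n|^2)/c_n^2. \tag{19}$$

As before we may assume $\mathsf E|x_1|^2<\infty$, and then every $x_n$ has a finite second moment by (19).

Fix $0<\delta<\delta_0$ and define $K$, $d$, $V_n$ by the same formulas, $K$ being now a ball. We check (7)–(10) for large $n$, with $Y_n$ in place of $y_n^*$.

- Inequality (7) follows from (18) as soon as $c_n<\delta$.
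- The splitting (8) is an identity.
- The bounds (9) follow from (14), since $a_n\le c\,a_n/c_n\to0$.
- Since $|g_n|^2\le2|Y_n|^2+8k^2|u_n|^2$ and $c_n\le c$, the bounds (9) and (19) give (10), with $b_n$ a constant multiple of $a_n^2/c_n^2$.

The last three paragraphs of the proof of Theorem 1 use only (7)–(10) and $\sum a_n=\infty$, and they hold word for word in $R^p$. ∎

**Remark 4.** For $p=1$, Theorem 2 remains true when (17) is replaced by

$$|M_n(x+1)-M_n(x)|\le A|x-\Theta_n|+B\quad\text{for all } x \text{ and } n. \tag{20}$$

This gives Remark 5 of [1], which is stated there without proof.

**Proof of Remark 4.** We drop the index $n$. Let $\Theta<s<t$ with $t-s<2\delta_0$. Apply (18) with $x=(s+t)/2$, $\varepsilon=(t-s)/2$ and $\varepsilon<\delta<\min(x-\Theta,\delta_0)$ to get $M(t)<M(s)$. As $M$ has its maximum at $\Theta$, it therefore decreases on $[\Theta,\infty)$. In the same way it increases on $(-\infty,\Theta]$.

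Let $0<\varepsilon<1$. If $[x,x+\varepsilon]$ lies on one side of $\Theta$, extend it away from $\Theta$ to an interval of length one. Monotonicity and (20) then give

$$|M(x+\varepsilon)-M(x)|\le A(|x-\Theta|+1)+B .$$

Otherwise $M(x)$ and $M(x+\varepsilon)$ both lie between $\min\{M(\Theta-1),M(\Theta+1)\}$ and $M(\Theta)$, so by (20) they differ by at most $A+B$. Thus (17) holds with $A+B$ in place of $B$. ∎

### References

[1] *V. Dupač:* Stochastic approximations in the presence of trend. Czechoslovak Math. J. *16* (1966), 454–462.

[2] *V. Dupač:* A dynamic stochastic approximation method. Ann. Math. Statist. *36* (1965), 1695–1702.

[3] *A. Dvoretzky:* On stochastic approximation. Proc. Third Berkeley Symp. Math. Statist. Probab., vol. I, 39–55. University of California Press, 1956.

[4] *C. Derman, J. Sacks:* On Dvoretzky's stochastic approximation theorem. Ann. Math. Statist. *30* (1959), 601–606.

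[5] *H. Robbins, D. Siegmund:* A convergence theorem for non negative almost supermartingales and some applications. Optimizing Methods in Statistics, 233–257. Academic Press, 1971.

[6] *M. Neri, N. Pischke, T. Powell:* An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation. arXiv:2504.12922.

[7] *X. Liu, Z. Xie, S. Zhang:* Extensions of Robbins-Siegmund theorem with applications in reinforcement learning. arXiv:2509.26442.

[8] *K. Uosaki:* Some generalizations of dynamic stochastic approximation processes. Ann. Statist. *2* (1974), 1042–1048.

[9] *E. S. Sorour:* On the convergence of the dynamic stochastic approximation method for stochastic non-linear multidimensional dynamic systems. Kybernetika *14* (1978), 28–37.

[10] *J. L. Doob:* Stochastic Processes. Wiley, New York, 1953.
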